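# Decay of Convolution Kernels and the Approximation Error in Learning Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the approximation of Sobolev functions on the unit cube by balls of the reproducing kernel Hilbert space of a convolution type kernel $k(x-y)$, normalized by $k(0)=1$. No lower bound on the Fourier transform of $k$ is assumed. We show that the $L^2$ error for the unit ball of $H^s$ at radius $R$ is $O\{((\log\log R+V(R))/\log R)^s\}$, where $V(R)=\int_{|x|\le R}k(x)^2(1+|x|)^{-1}dx$, and that both terms are attained. This gives the optimal worst-case rates for kernels in $L^p(\mathbb R^n)$. The rate is $(\log\log R/\log R)^s$ when $p<2n/(n-1)$. For $n\ge2$ it drops to $o((\log R)^{-s(n-1)/n})$ at the critical exponent, beyond which density can fail. On the real line the kernel need not decay at all: if $\limsup_{x\to\infty}k(x)\le\rho$ with $0<\rho<1$, the error is $o((\log R)^{-s(1-1/\lceil1/\rho\rceil)})$. We construct kernels showing that neither little-$o$ estimate can be improved, so the optimal exponent on the line is a step function of $\rho$.

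## 1. Introduction

A kernel learning algorithm selects its output from a ball of a reproducing kernel Hilbert space (RKHS). Its accuracy is limited by the distance from the unknown function to that ball. Density of the RKHS guarantees that this distance tends to zero as the radius grows, but it does not say how fast. We ask what speed is guaranteed by the size of the kernel at infinity.

*Definition 1.* A *convolution type kernel* is $K(x,y)=k(x-y)$, where $k:\mathbb R^n\to\mathbb R$ is continuous and positive semidefinite with $k(0)=1$. By Bochner's theorem,
$$k(x)=\int_{\mathbb R^n}e^{ix\cdot\xi}\,d\nu(\xi)$$
for a symmetric probability measure $\nu$, the *spectral measure*. Let $\mathcal H_K$ be the RKHS of $K$ on $X=[0,1]^n$. For $s>0$, the *approximation error* and its worst case over the Sobolev ball are
$$I(f,R)=\inf_{\|g\|_K\le R}\|f-g\|_{L^2(X)},\qquad E_s(R)=\sup_{\|f\|_{H^s(\mathbb R^n)}\le1}I(f,R).$$
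Here $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and $\|f\|_{H^s}^2=(2\pi)^{-n}\int(1+|\xi|^2)^s|\widehat f|^2d\xi$.

Zhou [1, Corollary 6], crediting Micchelli, showed that $\mathcal H_K$ is dense in $C(X)$ for every such $k\in L^2(\mathbb R^n)$. See [2] for density criteria in terms of the support of $\nu$. The rates in [1, Section 4], which continue the work of Smale and Zhou [3], need much more: they involve the reciprocal of the infimum of $\widehat k$ over large cubes. They therefore give no rate when $\widehat k$ vanishes on an open set, and they do not apply when $\nu$ is singular.

Our first aim is to close this gap and to find how far the hypothesis $k\in L^2$ can be relaxed. Set
$$V(R)=\int_{|x|\le R}\frac{k(x)^2}{1+|x|}\,dx .$$
In Section 3 we prove that every convolution type kernel satisfies
$$E_s(R)\le C\left(\frac{\log\log R+V(R)}{\log R}\right)^s,\qquad R\ge16. \tag{1}$$
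The first term is attained by band-limited kernels. In Section 4 we show that the second is attained for every growth rate $V(R)\asymp(\log R)^{1-\theta}$ with $0<\theta<1$. The consequences for $L^p$ kernels are as follows.

*Example 2.* Let $n\ge2$ and $p_n=2n/(n-1)$.

(a) If $k\in L^p$ with $1\le p<p_n$, then $E_s(R)=O((\log\log R/\log R)^s)$. Some Schwartz functions $k$ attain this order.

(b) If $k\in L^{p_n}$, then $E_s(R)=o((\log R)^{-s(n-1)/n})$. The factor $o(1)$ cannot be replaced by any prescribed function tending to zero.

(c) There is a kernel lying in $L^p$ for all $p>p_n$ whose RKHS is not dense.

The exponent $p_n$ is the known threshold for $L^p$ functions with spectrum on a hypersurface; see Agmon and Hörmander [4] and Agranovsky and Narayanan [5]. So part (c), and the density implicit in (a) and (b), are essentially known. Our contribution is the rates and their optimality.

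Our second aim is to treat the critical case on the line, where $p_1=\infty$. Here a rate follows merely from keeping $k$ away from the value $k(0)$ at infinity, and the optimal exponent changes in jumps.

*Example 3.* Let $n=1$ and consider the kernels with $\limsup_{x\to\infty}k(x)\le\rho$. The largest $\theta$ for which all of them satisfy $E_s(R)=O((\log R)^{-\theta s})$ is
$$\tfrac12\ \text{ for }\tfrac12\le\rho<1,\qquad \tfrac23\ \text{ for }\tfrac13\le\rho<\tfrac12,\qquad \tfrac34\ \text{ for }\tfrac14\le\rho<\tfrac13,\qquad\ldots$$
This is proved in Section 5.

Our upper bounds replace the interpolation schemes of [1] by estimates for the $\nu$-measure of the set where an entire function is small. Related estimates are known in terms of Hausdorff content. See Malinnikova [6] for sets of dimension greater than $n-1$, and Huang, Wang, and Wang [7] and the recent paper [8] for logarithmic gauges in dimension $n-1$. We need a bound in terms of $k$ itself, which we prove directly.

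The other tools have classical origins. Random Cantor measures with small Fourier transforms go back to Salem; see also Bluhm [9]. For the use of Dirichlet's theorem on sets covered by few short intervals, see Kahane and Salem [10]. Averaging measures whose Fourier transforms are large on disjoint frequency ranges is familiar from constructions of thin sets of multiplicity, such as Körner's [11].

## 2. Density and Approximation Error by Duality

In this section we reduce both upper and lower bounds to questions about entire functions. Throughout the paper, $C$ and $c$ denote positive constants which may change from line to line.

For an integer $N\ge4$, let $\mathcal F_N$ be the set of Fourier transforms $F=\widehat\mu$ of real Borel measures $\mu$ on $X$ such that
$$|\mu|(X)\le1,\qquad \max_{[-N,N]^n}|F|\ge e^{-N}.$$
Each such $F$ is entire, with $|F(z)|\le\exp(\sum_j|\operatorname{Im}z_j|)$. Put
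$$\Gamma(N)=\inf_{F\in\mathcal F_N}\|F\|_{L^2(\nu)}.$$

**Lemma 4.** *For $f\in L^2(X)$,*
$$I(f,R)=\sup_{\|\varphi\|_{L^2(X)}\le1}\left\{\langle f,\varphi\rangle_{L^2(X)}-R\|\widehat\varphi\|_{L^2(\nu)}\right\}. \tag{2}$$
*If $R\,\Gamma(N)\ge1$, then $E_s(R)\le CN^{-s}$, with $C$ depending only on $n$ and $s$. If $\Gamma(N)>0$ for infinitely many $N$, then $\mathcal H_K$ is dense in $C(X)$.*

*Proof.* By the reproducing property, the functional $g\mapsto\int g\,d\mu$ on $\mathcal H_K$ has squared norm
$$\iint k(x-y)\,d\mu(x)\,d\mu(y)=\|\widehat\mu\|_{L^2(\nu)}^2 .$$
So (2) is the usual formula for the distance to a convex set in terms of its support function.

Let $\|f\|_{H^s}\le1$, $\|\varphi\|_{L^2(X)}\le1$, and $R\,\Gamma(N)\ge1$. The measure $\varphi\,dx$ has total variation at most one. If $\widehat\varphi\in\mathcal F_N$, the expression in braces in (2) is nonpositive. Otherwise $|\widehat\varphi|<e^{-N}$ on $[-N,N]^n$. Splitting the Plancherel integral at this cube then gives
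$$\langle f,\varphi\rangle\le CN^{n/2}e^{-N}+N^{-s}\le CN^{-s}.$$

If $\mathcal H_K$ is not dense, it is annihilated by some $\mu$ with $|\mu|(X)=1$. Then $\|\widehat\mu\|_{L^2(\nu)}=0$, while $\widehat\mu\in\mathcal F_N$ for all large $N$. Hence $\Gamma(N)=0$ for all large $N$. □

All our lower bounds come from the next lemma.

**Lemma 5.** *There are $c>0$ and $N_0$, depending only on $n$ and $s$, with the following property. Suppose that $\nu$ is supported in $\{|\xi|\le2\}$, that $N\ge N_0$, and that $r_1,\dots,r_N\in[0,2]$ satisfy*
$$\prod_{l=1}^N\big||\xi|-r_l\big|\le\frac{N^N}{R},\qquad \xi\in\operatorname{supp}\nu .$$
*Then $E_s(R)\ge cN^{-s}$.*

*Proof.* Put $M=4N$ and
$$\Phi(\xi)=\prod_{l=1}^N\left(|\xi|^2-r_l^2\right)\prod_{j=1}^n\left(\frac{\sin(\xi_j/(2M))}{\xi_j/(2M)}\right)^M .$$
This is the Fourier transform of a real distribution supported in $[-1/2,1/2]^n$. On $\operatorname{supp}\nu$ we have $|\Phi|\le(4N)^N/R$.

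On $[M,2M]^n$, the first product is at least $(M/2)^{M/2}$ and the second is at least $2^{-nM}$. Hence
$$\int\Phi^2\,d\xi\ge 2^{-(2n+1)M}M^{M+n}. \tag{3}$$
For $|\xi|\ge4$, the first product is at most $|\xi|^{M/2}$ and the second is at most $(2\sqrt n\,M/|\xi|)^M$. With $b=n2^{2n+4}$ and $M>n$, it follows that
$$\int_{|\xi|\ge bM}\Phi^2\,d\xi\le C(4nM^2)^M(bM)^{n-M}=Cb^n\,2^{-(2n+2)M}M^{M+n}.$$
Thus $\Phi\in L^2$, and for large $N$ at least half of $\int\Phi^2$ comes from $|\xi|\le bM$.

Translate the inverse Fourier transform of $\Phi$ into $X$ and normalize it to a function $\varphi$ with $\|\varphi\|_{L^2}=1$. By (3),
$$R\|\widehat\varphi\|_{L^2(\nu)}\le C(4N)^N(cN)^{-2N}=o(N^{-s}).$$
Define $f_0$ by $\widehat f_0=\widehat\varphi\,\mathbf 1_{\{|\xi|\le bM\}}$. Then $\|f_0\|_{H^s}\le CN^s$ and $\langle f_0,\varphi\rangle\ge1/2$. Apply (2) to $f=f_0/\|f_0\|_{H^s}$. □

For the upper bounds, we need to know that functions in $\mathcal F_N$ are not too small near the origin.

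**Lemma 6.** *Let $F\in\mathcal F_N$ and $a\ge1$. There is a point $z^*\in\mathbb C^n$, with $|z_j^*-2i|\le1$ for each $j$, such that*
$$\log|F(z^*)|\ge-CN\log N .$$
*Moreover,*
$$\int_{[-2a,2a]^n}\log|F(\xi)|\,d\xi\ge-CN\log N .$$
*The constants depend only on $n$ and $a$.*

*Proof.* Let $\Psi(r)$ be the maximum of $\log|F|$ on the closed polydisc with center $(2i,\dots,2i)$ and radius $r$. By Hadamard's three circles theorem, $\Psi$ is convex in $\log r$. Also $\Psi(r)\le n(r+2)$. For $r=N+2$ we have $\Psi(r)\ge-N$. Convexity on the radii $1,r,er$ gives
$$-N\le\frac{\Psi(1)}{\log(er)}+n(er+2),$$
which is the first assertion.

The function $G(z)=e^{i(z_1+\dots+z_n)}F(z)$ is bounded by one when all $\operatorname{Im}z_j\ge0$. Apply the Poisson inequality for the half-plane in each variable. The product Poisson kernel at $z^*$ is bounded below on $[-2a,2a]^n$, and $\log|F|\le0$ on $\mathbb R^n$. Therefore
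$$\log|F(z^*)|-3n\le\log|G(z^*)|\le c\int_{[-2a,2a]^n}\log|F|\,d\xi. \qquad\square$$

## 3. Approximation Error for General Convolution Type Kernels

We now prove (1). Its constant depends on the kernel only through the size of a cube carrying half of the spectral measure.

**Theorem 7.** *Let $K$ be a convolution type kernel, and let $a\ge1$ satisfy $\nu([-a,a]^n)\ge1/2$. Then (1) holds with $C$ depending only on $n$, $s$, and $a$. If $\liminf_{R\to\infty}V(R)/\log R=0$, then $\mathcal H_K$ is dense in $C(X)$.*

The main step is a bound for the spectral measure of sublevel sets.

**Proposition 8.** *For $F\in\mathcal F_N$, $a\ge1$, and $T\ge1$,*
$$\nu\{\xi\in[-a,a]^n:|F(\xi)|\le e^{-T}\}\le C\left\{\frac{N\log N}{T}+\left(\frac{N\,V(e^T)}{T}\right)^{1/2}\right\},$$
*where $C$ depends only on $n$ and $a$.*

*Proof.* Set
$$u(z)=\tfrac12\log\left(|F(z)|^2+e^{-2T}\right).$$
This function is smooth and subharmonic in each variable, and $-T\le u\le1+\sum_j|\operatorname{Im}z_j|$. On $\mathbb R^n$ we have $|\nabla F|\le\sqrt n$, and hence $|\nabla u|\le Ce^T$.

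Write $J=[-2a,2a]$, and let $\bar u$ be the mean of $u$ over $J^n$. By Lemma 6,
$$\bar u\ge-CN\log N. \tag{4}$$

*Step 1: a Dirichlet integral on coordinate lines.* Fix an index $j$, and fix the other coordinates $\xi'\in J^{n-1}$. Let $v(z)$ be $u$ as a function of its $j$th variable, and let $\bar v$ be the mean of $v$ over $J$.

The function $\psi(r)=\max_{|z|\le r}v(z)$ is convex in $\log r$, with $\psi(r)\le1+r$ and $\psi(2a)\ge\bar v$. Since $N\ge4$,
$$\kappa:=\psi(8a)-\psi(2a)\le\frac{\log4}{\log N}\,(1+2aN-\bar v).$$
Integrating in $\xi'$ and using (4), we get $\int_{J^{n-1}}\kappa\,d\xi'\le CN$.

On $|z|\le8a$, the function $w=\psi(8a)-v$ is superharmonic, and $0\le w\le H:=T+1+8a$. It equals $\kappa$ at some point $z_1$ with $|z_1|\le2a$. The mean value inequality on the disc $|z-z_1|\le6a$ gives
$$\int_{|z|\le4a}w\le C\kappa .$$
Also,
$$\Delta(2Hw-w^2)=2(H-w)\Delta w-2|\nabla w|^2\le-2|\nabla w|^2 .$$
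Let $\zeta\ge0$ be a fixed smooth function supported in $|z|<4a$ and equal to one on the square $S=J+iJ$. Then
$$2\int_S|\nabla v|^2\le-\int(2Hw-w^2)\,\Delta\zeta\le CT\kappa .$$
Consequently, for each $j$,
$$\int_{J^{n-1}}\int_S|\nabla v|^2\,dA\,d\xi'\le CNT, \tag{5}$$
where $dA$ denotes area measure.

*Step 2: an $H^{1/2}$ estimate.* Fix a smooth function $0\le\chi_1\le1$ supported in $(-2a,2a)$ and equal to one on $[-a,a]$. Put $\chi(\xi)=\prod_j\chi_1(\xi_j)$ and $h=\chi\cdot(u-\bar u)$ on $\mathbb R^n$.

The trace theorem and the Poincaré inequality on $S$ give
$$\|v-\bar v\|_{L^2(J)}^2\le C\int_S|\nabla v|^2, \tag{6}$$
$$\|\chi_1(v-\bar u)\|_{H^{1/2}(\mathbb R)}^2\le C\int_S|\nabla v|^2+C\|v-\bar u\|_{L^2(J)}^2. \tag{7}$$
Let $A_j$ denote averaging over $J$ in the $j$th variable. It is a contraction on $L^2(J^n)$, and
$$u-\bar u=\sum_jA_1\cdots A_{j-1}(u-A_ju).$$
So (5) and (6) yield $\|u-\bar u\|_{L^2(J^n)}^2\le CNT$.

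Now integrate (7) in $\xi'$ and use Plancherel's formula. This bounds $\int(1+|x_j|)|\widehat h(x)|^2dx$ by $CNT$. Summing over $j$, we obtain
$$\int_{\mathbb R^n}(1+|x|)\,|\widehat h(x)|^2\,dx\le CNT. \tag{8}$$

*Step 3: integration against $\nu$.* Take a Schwartz function $\omega$ such that $\widehat\omega(0)=1$, $|\widehat\omega|\le1$, and $\widehat\omega$ is supported in the unit ball. Let $\omega_T(\xi)=e^{nT}\omega(e^T\xi)$. Since $h$ has Lipschitz constant at most $Ce^T$, we have $\|h-h*\omega_T\|_\infty\le C$. Moreover,
$$\int h*\omega_T\,d\nu=(2\pi)^{-n}\int\widehat h(x)\,\widehat\omega(e^{-T}x)\,k(x)\,dx .$$
By (8) and the Cauchy–Schwarz inequality,
$$\Big|\int h\,d\nu\Big|\le C+C\big(NT\,V(e^T)\big)^{1/2}.$$
Together with (4), this gives
$$\int\chi\,(1-u)\,d\nu=(1-\bar u)\int\chi\,d\nu-\int h\,d\nu\le CN\log N+C\big(NT\,V(e^T)\big)^{1/2}.$$
The integrand on the left is nonnegative, and it is at least $T$ on the sublevel set. Divide by $T$. □

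*Proof of Theorem 7.* For a small constant $c\in(0,1)$, take
$$T=\log(R/2),\qquad N=\left\lfloor\frac{c\log R}{\log\log R+V(R)}\right\rfloor .$$
If $N<4$, then (1) follows from $E_s(R)\le1$.

Suppose that $N\ge4$. If $c$ is small in terms of $n$ and $a$, the right side in Proposition 8 is at most $1/4$. Every $F\in\mathcal F_N$ then exceeds $2/R$ in modulus on a set of $\nu$-measure at least $1/4$. Thus $\Gamma(N)\ge1/R$, and Lemma 4 gives (1).

If $\liminf V(R)/\log R=0$, these values of $N$ are unbounded, so Lemma 4 also gives the density. □

We can now deduce the estimates for $L^p$ kernels, with the convention $p_1=\infty$.

**Corollary 9.** *Let $K$ be a convolution type kernel on $\mathbb R^n$.*

(i) *If $k\in L^p$ for some $1\le p<p_n$, then $\mathcal H_K$ is dense in $C(X)$ and*
$$E_s(R)=O\big((\log\log R/\log R)^s\big).$$
*If in addition $\nu$ is supported in $\{|\xi|\le2\}$, this is the exact order of $E_s(R)$.*

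(ii) *If $n\ge2$ and $k\in L^{p_n}$, then $\mathcal H_K$ is dense in $C(X)$ and*
$$E_s(R)=o\big((\log R)^{-s(n-1)/n}\big).$$

*Proof.* If $p\le2$, then $k\in L^2$ and $V$ is bounded. If $2<p<\infty$, put $q=p/(p-2)$. Hölder's inequality gives, for $R>R_0$,
$$V(R)\le V(R_0)+\|k\|_{L^p(|x|>R_0)}^2\left(\int_{|x|\le R}(1+|x|)^{-q}dx\right)^{1/q}.$$
For $p<p_n$ we have $q>n$, so $V$ is bounded. For $p=p_n$ we have $q=n$, and taking $R_0$ large shows that $V(R)=o((\log R)^{1/n})$. Theorem 7 yields the density and both upper bounds.

For the lower bound in (i), apply Lemma 5 with all $r_l=0$ and $N=\lceil2\log R/\log\log R\rceil$. Its hypothesis holds because $(N/2)^N\ge R$ for large $R$. □

A Schwartz function $k$ whose Fourier transform is nonnegative and supported in $\{|\xi|\le2\}$ attains the order in (i). This proves Example 2(a).

## 4. Lower Bounds by Radial Kernels

Let $\Omega_n(|x|)$ be the mean of $e^{ix\cdot\xi}$ over the unit sphere, so that $\Omega_1=\cos$. The standard asymptotic formula for Bessel functions reads
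$$\Omega_n(t)=c_nt^{-(n-1)/2}\cos\big(t-(n-1)\pi/4\big)+O\big(t^{-(n+1)/2}\big). \tag{9}$$
For $n\ge2$, the function $k(x)=\Omega_n(|x|)$ lies in $L^p$ for all $p>p_n$. Its RKHS is not dense, because it is annihilated by $(\Delta+1)\phi$ for every smooth $\phi$ supported in the interior of $X$. This is Example 2(c).

Superpositions of these kernels show that the estimates of Section 3 are sharp.

**Theorem 10.** *Let $s>0$.*

(i) *For every $n\ge1$ and $0<\theta<1$, there is a radial convolution type kernel such that, as $R\to\infty$,*
$$V(R)\asymp(\log R)^{1-\theta},\qquad E_s(R)\asymp(\log R)^{-\theta s}.$$

(ii) *Let $n\ge2$, and let $\eta$ be a positive function with $\eta(R)\to0$. There is a radial convolution type kernel with $k\in L^{p_n}$ such that*
$$E_s(R)\ge\eta(R)(\log R)^{-s(n-1)/n}$$
*along a sequence $R\to\infty$.*

*Proof.* For a probability measure $\lambda$ on $[1,2]$, define
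$$k(x)=\frac{\int r^{(n-1)/2}\,\Omega_n(r|x|)\,d\lambda(r)}{\int r^{(n-1)/2}\,d\lambda(r)} .$$
Its spectral measure is supported in $\{\xi:|\xi|\in\operatorname{supp}\lambda\}$. By (9),
$$|k(x)|\le C|x|^{-(n-1)/2}\big(|\widehat\lambda(|x|)|+|x|^{-1}\big),\qquad|x|\ge1 .$$
Polar coordinates therefore give
$$V(R)\le C+C\int_1^R|\widehat\lambda(t)|^2\frac{dt}t \tag{10}$$
and, when $n\ge2$,
$$\int|k|^{p_n}dx\le C+C\int_1^\infty|\widehat\lambda(t)|^{p_n}\frac{dt}t. \tag{11}$$

*The Cantor measure.* Let $T_1\ge2$ and $T_{j+1}\ge T_j+2$, and put $\delta_j=e^{-T_j}$. To each binary word $v$ of length $j\ge1$, assign an offset $\ell_v$. It lies in $[0,\delta_j]$ if $v$ ends in $0$, and in $[3\delta_j,4\delta_j]$ if $v$ ends in $1$. Let $\lambda$ be the distribution of
$$1+\sum_{j\ge1}\ell_{\epsilon_1\cdots\epsilon_j},$$
where the $\epsilon_j$ are independent fair bits.

For $j\ge0$ we have $4\sum_{i>j}\delta_i\le5\delta_{j+1}$, and $5\delta_1<1$. So $\lambda$ is supported in $[1,2]$, and its support is covered by $2^j$ intervals of length $5\delta_{j+1}$. Apply Lemma 5 with $N=2^j$ and with the left endpoints of these intervals as the $r_l$. One factor of the product is at most $5\delta_{j+1}$, and the others are at most one. Thus, for large $j$,
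$$E_s(R)\ge c\,2^{-js}\quad\text{whenever }\log R\le T_{j+1}. \tag{12}$$

Two bit sequences which first differ at position $i$ give points at distance at least $2\delta_i-5\delta_{i+1}>\delta_i$. Hence every interval of length $\delta_j$ has $\lambda$-measure at most $2^{-j}$. For $t\ge1/\delta_j$, this implies
$$\int_t^{et}|\widehat\lambda(\tau)|^2\frac{d\tau}\tau\le\frac Ct\int_{\mathbb R}|\widehat\lambda(\tau)|^2e^{-\tau^2/t^2}d\tau=C\iint e^{-t^2(r-r')^2/4}\,d\lambda(r)\,d\lambda(r')\le C2^{-j}. \tag{13}$$

*Proof of* (i). Take $T_j=2^{1+j/\theta}$ and any offsets. Choosing $j$ with $T_j\le\log R<T_{j+1}$ in (12), we get $E_s(R)\ge c(\log R)^{-\theta s}$.

Similarly, the left side of (13) is at most $C(\log t)^{-\theta}$ for large $t$. Summing over $t=e^l$ and using (10) gives $V(R)\le C(\log R)^{1-\theta}$. Each of the two reverse inequalities now follows from (1).

*Proof of* (ii). Write $p=p_n$, and choose the offsets independently and uniformly in their intervals. Condition on all offsets of words whose length is not $j$. Then
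$$\widehat\lambda(t)=2^{-j}\sum_{|v|=j}c_v(t)\,e^{-it\ell_v},$$
where the coefficients $c_v(t)$ are fixed and $|c_v(t)|\le1$. For $t\ge2^j/\delta_j$, the conditional mean has modulus at most $2/(t\delta_j)\le2^{1-j}$. Hoeffding's inequality therefore gives $\mathbb E|\widehat\lambda(t)|^p\le C2^{-jp/2}$ for such $t$. It follows that
$$\mathbb E\int_1^\infty|\widehat\lambda(t)|^p\frac{dt}t\le C+CT_1+C\sum_{j\ge1}2^{-jp/2}\,(T_{j+1}-T_j+\log2). \tag{14}$$

For integers $j_1<j_2<\cdots$, put $T_1=2$ and
$$T_{j+1}-T_j=\begin{cases}2+2^{-l}\,2^{jp/2},&j=j_l,\\2,&\text{otherwise.}\end{cases}$$
The series in (14) converges. By (11), almost every choice of offsets gives $k\in L^p$.

Let $R_l=\exp(T_{j_l+1})$. Then $\log R_l\ge2^{-l}2^{j_lp/2}$, so (12) gives
$$E_s(R_l)\ge c\,2^{-2ls/p}(\log R_l)^{-2s/p}.$$
Here $2/p=(n-1)/n$, the constant $c$ depends only on $n$ and $s$, and $R_l\ge e^{j_l}$. It suffices to choose each $j_l$ in advance so large that (12) applies and $\eta(R)\le c\,2^{-2ls/p}$ for all $R\ge e^{j_l}$. □

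Corollary 9(ii) and Theorem 10(ii) prove Example 2(b).

## 5. Kernels on the Real Line

In this section $n=1$. If $k$ decays slowly or not at all, (1) may give very little. The next result shows that there is nevertheless a rate.

**Theorem 11.** *Let $m\ge1$ be an integer, and let $K$ be a convolution type kernel on $\mathbb R$ with $\limsup_{x\to\infty}k(x)<1/m$. Then $\mathcal H_K$ is dense in $C(X)$, and*
$$E_s(R)=o\big((\log R)^{-sm/(m+1)}\big).$$
*In particular, if $k(x)\to0$, then $E_s(R)=O((\log R)^{-s+\varepsilon})$ for every $\varepsilon>0$.*

We first show that a few very short intervals cannot carry much spectral mass.

**Lemma 12.** *Let $q>\max\{0,\limsup_{x\to\infty}k(x)\}$. There is $B>0$ such that, for every $M\ge1$, any union of $M$ intervals of length $e^{-BM}$ has $\nu$-measure at most $q$.*

*Proof.* Choose $0<q'<q$ and $x_0\ge1$ such that $k(x)\le q'$ for $x\ge x_0$. Choose an integer $L$ with $1/L+q'<q$, and let
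$$\Theta(y)=\Big|\frac1L\sum_{l=1}^Le^{ily}\Big|^2 .$$
For $t\ge x_0$,
$$\int\Theta(t\xi)\,d\nu(\xi)=\frac1{L^2}\sum_{l,l'}k((l-l')t)\le\frac1L+q'. \tag{15}$$
Take an integer $D\ge2$ such that $\Theta(y)\ge(1/L+q')/q$ whenever $\operatorname{dist}(y,2\pi\mathbb Z)\le8/D$. Set $B=\log x_0+2\log D$.

Let $y_1,\dots,y_M$ be the centers of the intervals. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le b\le D^M$ with $\operatorname{dist}(bx_0y_i,2\pi\mathbb Z)\le2\pi/D$ for all $i$. For $t=bx_0$ and every $\xi$ in the union,
$$\operatorname{dist}(t\xi,2\pi\mathbb Z)\le\frac{2\pi}D+x_0D^Me^{-BM}\le\frac8D .$$
The claim follows from (15), since $\Theta\ge0$. □

*Proof of Theorem 11.* Fix $q<1/m$ and $B$ as in Lemma 12. Put $\varepsilon=(1-mq)/3$, and choose $a\ge1$ with $\nu([-a,a])\ge1-\varepsilon$. Let $F\in\mathcal F_N$. Constants below may depend on $k$ and $m$.

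*Step 1: factoring out the zeros.* Take $z^*$ from Lemma 6 and put $b=a+3$. Let $z_1,z_2,\dots$ be the zeros of $F$ in the disc $|z-z^*|<2b$, counted with multiplicity. Jensen's formula on the circle $|z-z^*|=2bN$ shows that their number, multiplied by $\log N$, is at most $2bN+3+CN\log N$. So there are at most $d:=\lceil CN\rceil$ of them.

Divide $F$ by the Blaschke product of these zeros for the disc $|z-z^*|<2b$. The quotient $G$ has no zeros there, and
$$|G|\le e^{2b+3},\qquad|G(z^*)|\ge|F(z^*)|.$$
Harnack's inequality for $2b+3-\log|G|$ gives $\log|G|\ge-CN\log N$ on $|z-z^*|\le b$. This smaller disc contains $[-a,a]$, and on it the $l$th Blaschke factor has modulus at least $|z-z_l|/(3b)$. Hence, for $\xi\in[-a,a]$,
$$\log|F(\xi)|\ge-CN\log N-\int_0^\infty d_\xi(t)\,dt,\qquad d_\xi(t):=\#\{l:|\xi-z_l|<e^{-t}\}. \tag{16}$$

*Step 2: removing clusters at $m+1$ scales.* Fix an integer $M_0\ge1$. Let $Z$ be the finite set of atoms of $\nu$ of mass at least $\varepsilon/(2M_0)$. Choose $t_0>0$ such that every interval $I$ of length $4e^{-t_0}$ satisfies $\nu(I\setminus Z)\le\varepsilon/M_0$. Define
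$$A=\lceil(d/M_0)^{1/m}\rceil,\qquad M_i=M_0A^i,\qquad t_i=(2B+2)M_i\quad(1\le i\le m).$$
For large $N$ we have $t_1\ge t_0$, $M_1\ge\#Z$, and $A\le2(d/M_0)^{1/m}$. For $0\le i\le m$, put
$$Y_i=\{\xi\in\mathbb R:d_\xi(t_i)\ge A^{m-i}\}.$$

Take a maximal subset of $Y_i$ whose points are at mutual distance at least $2e^{-t_i}$. The open discs of radius $e^{-t_i}$ about these points are disjoint, and each contains at least $A^{m-i}$ zeros. So there are at most $d/A^{m-i}\le M_i$ such points. Thus $Y_i$ is covered by $M_i$ intervals of length $4e^{-t_i}$.

In particular, $\nu(Y_0\setminus Z)\le\varepsilon$. For $i\ge1$, the set $Y_i\cup Z$ is covered by $2M_i$ intervals of length $e^{-2BM_i}$, so its measure is at most $q$ by Lemma 12. Therefore the set
$$W=[-a,a]\setminus(Z\cup Y_0\cup\dots\cup Y_m)$$
has $\nu(W)\ge1-2\varepsilon-mq=\varepsilon$.

*Step 3: conclusion.* Let $\xi\in W$. Since $d_\xi$ is nonincreasing, it is less than $A^{m-i}$ on $[t_i,t_{i+1}]$, and it vanishes on $[t_m,\infty)$. Hence
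$$\int_0^\infty d_\xi(t)\,dt\le t_0d+\sum_{i=0}^{m-1}t_{i+1}A^{m-i}=t_0d+m(2B+2)M_0A^{m+1}\le t_0d+CM_0^{-1/m}N^{1+1/m},$$
where $C$ does not depend on $M_0$. These estimates are uniform over $F\in\mathcal F_N$. By (16),
$$\limsup_{N\to\infty}\frac{\log(1/\Gamma(N))}{N^{1+1/m}}\le CM_0^{-1/m}.$$
As $M_0$ is arbitrary, $\log(1/\Gamma(N))=o(N^{1+1/m})$.

Thus, for every $\beta>0$, the integer $N=\lceil\beta(\log R)^{m/(m+1)}\rceil$ satisfies $R\,\Gamma(N)\ge1$ when $R$ is large. Lemma 4 gives the density and the stated rate. □

The proof loses nothing. When the limit superior is allowed to reach $1/(m+1)$, the exponent $m/(m+1)$ is best possible.

**Theorem 13.** *Let $s>0$, and let $\eta$ be a positive function with $\eta(R)\to0$.*

(i) *For every integer $L\ge2$, there is a convolution type kernel on $\mathbb R$ with $\limsup_{x\to\infty}|k(x)|\le1/L$ such that*
$$E_s(R)\ge\eta(R)(\log R)^{-s(1-1/L)}$$
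*along a sequence $R\to\infty$.*

(ii) *There is a convolution type kernel on $\mathbb R$ with $k(x)\to0$ such that $E_s(R)\ge(\log R)^{-s+\eta(R)}$ along a sequence $R\to\infty$.*

The construction repeatedly replaces a measure by an average of $L$ thin measures. At each frequency, at most one of them differs appreciably from the original measure on the Fourier side.

**Lemma 14.** *Let $\lambda$ be an absolutely continuous probability measure with compact support in an open set $O\subset(1,2)$. Let $L\ge2$ and $0<\varepsilon<1$, and suppose that $|\widehat\lambda(t)|\le\varepsilon$ for $|t|\ge\tau$, where $\tau\ge1$.*

*Then there is an integer $C_0$ with the following property. For every large integer $A$, there are an absolutely continuous probability measure $\lambda'$ with compact support in $O$, and a monic polynomial $P$ of degree $C_0A^{L-1}$ with all zeros in $[1,2]$, such that*

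(a) *$|\widehat{\lambda'}(t)-\widehat\lambda(t)|\le2\varepsilon$ for $|t|\le\tau$;*

(b) *$|\widehat{\lambda'}(t)|\le1/L+2\varepsilon$ for $|t|\ge\tau$;*

(c) *$|P|<\exp(-A^L)$ on $\operatorname{supp}\lambda'$.*

*Proof.* We first find an integer $b=b(\varepsilon)$ such that, for every integer $h\ge1$, there are $bh$ points of $\operatorname{supp}\lambda$ whose empirical measure $\sigma$ satisfies
$$|\widehat\sigma(t)-\widehat\lambda(t)|\le\varepsilon,\qquad|t|\le e^h. \tag{17}$$
Draw the points independently from $\lambda$. The difference $\widehat\sigma-\widehat\lambda$ is $4$-Lipschitz, so it suffices to bound it by $\varepsilon/2$ on a grid of spacing at most $\varepsilon/8$. By Hoeffding's inequality for the real and imaginary parts, this fails with probability at most
$$4\,(16e^h/\varepsilon+2)\exp(-bh\varepsilon^2/16).$$
For large $b$, this is less than one for all $h\ge1$.

Fix an integer $h_1\ge2$ with $e^{h_1}\ge\tau$, and put $h_i=h_1A^{i-1}$ for $1\le i\le L+1$. For $1\le i\le L$, let $\sigma_i$ satisfy (17) with $h=h_i$, and denote its points by $y_{i,1},\dots,y_{i,bh_i}$. Let $\mu_i$ be the convolution of $\sigma_i$ with the uniform distribution on $[-\delta_i,\delta_i]$, where $\delta_i=\varepsilon^{-1}e^{-h_{i+1}}$. Thus
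$$\widehat\mu_i(t)=\widehat\sigma_i(t)\,\frac{\sin\delta_it}{\delta_it}.$$
Set $\lambda'=L^{-1}\sum_{i=1}^L\mu_i$. For large $A$, its support lies in $O$, and $\delta_i\tau\le\varepsilon$ for all $i$. Together with (17), this gives (a).

We have $|\widehat\mu_i(t)|\le2\varepsilon$ for $\tau\le|t|\le e^{h_i}$, and $|\widehat\mu_i(t)|\le\varepsilon$ for $|t|\ge e^{h_{i+1}}$. The intervals $(e^{h_i},e^{h_{i+1}})$ are disjoint. So for each $|t|\ge\tau$, at most one of the numbers $|\widehat\mu_i(t)|$ exceeds $2\varepsilon$. This proves (b).

Finally, let
$$P(r)=\prod_{i=1}^L\prod_{l=1}^{bh_i}(r-y_{i,l})^{A^{L-i}} .$$
Its degree is $Lbh_1A^{L-1}$, so we take $C_0=Lbh_1$. All factors are bounded by one on $[1,2]$, and $\delta_i<e^{-h_{i+1}/2}$ for large $A$. Hence, on $\operatorname{supp}\mu_i$,
$$|P|\le\delta_i^{A^{L-i}}<\exp(-h_1A^L/2)\le\exp(-A^L). \qquad\square$$

*Proof of Theorem 13.* Put $L_l=L$ in case (i) and $L_l=l+1$ in case (ii), and let $\varepsilon_l=2^{-l}$. Start with $O_1=(1,2)$ and the uniform distribution $\lambda_1$ on $[5/4,7/4]$.

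Given $\lambda_l$ and $O_l$, use the Riemann–Lebesgue lemma to choose $\tau_l\ge l$, larger than all earlier choices, such that $|\widehat\lambda_l(t)|\le\varepsilon_l$ for $|t|\ge\tau_l$. Apply Lemma 14 with $L_l,\varepsilon_l,\tau_l$. It provides a constant $C_l$ and then, for an integer $A_l$ as large as we wish, a measure $\lambda_{l+1}$ and a polynomial $P_l$. Set
$$R_l=\exp\big(A_l^{L_l}\big),\qquad O_{l+1}=O_l\cap\{|P_l|<1/R_l\}.$$
By (c), the support of $\lambda_{l+1}$ lies in $O_{l+1}$, so the induction continues.

By (a), the transforms $\widehat\lambda_l$ converge locally uniformly. Hence $\lambda_l$ converges weakly to a probability measure $\lambda$, which is supported in the closure of every $O_l$. For $\tau_l\le|t|\le\tau_{l+1}$, properties (a) and (b) give
$$|\widehat\lambda(t)|\le|\widehat\lambda_{l+1}(t)|+\sum_{i>l}2\varepsilon_i\le\frac1{L_l}+4\varepsilon_l .$$
Thus $k(x)=\int\cos(rx)\,d\lambda(r)$ has the required behavior at infinity.

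On the support of its spectral measure we have $|P_l(|\xi|)|\le1/R_l$. The degree of $P_l$ is $C_l(\log R_l)^{1-1/L_l}$. So Lemma 5 yields
$$E_s(R_l)\ge c\,C_l^{-s}(\log R_l)^{-s(1-1/L_l)}. \tag{18}$$
The constant $C_l$ is fixed before $A_l$ is chosen. In case (i), take $A_l$ so large that $\eta(R_l)\le c\,C_l^{-s}$. In case (ii), take it so large that
$$\eta(R_l)\le\frac s{2L_l},\qquad c\,C_l^{-s}(\log R_l)^{s/(2L_l)}\ge1 .$$
In both cases we also require $R_l\ge l$. The conclusions follow from (18). □

For $0<\rho<1$ and $L=\lceil1/\rho\rceil$, we have $1/L\le\rho<1/(L-1)$. Theorem 11 with $m=L-1$ and Theorem 13(i) therefore show that the optimal exponent in Example 3 is
$$\theta=1-\frac1{\lceil1/\rho\rceil}.$$

We do not know whether pointwise decay is equally effective in higher dimensions.

*Problem 15.* Let $n\ge2$ and $k(x)=o(|x|^{-(n-1)/2})$. Then $V(R)=o(\log R)$, so $\mathcal H_K$ is dense by Theorem 7. Must $E_s(R)=O((\log R)^{-s+\varepsilon})$ hold for every $\varepsilon>0$, as it does when $n=1$?
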